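# Stakes Remove the Exponential Reward Decay in Prediction Markets for Risk-Averse Traders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitrov, Sami and Epelman showed that a subsidized prediction market that is myopically truthful and sybilproof for all risk-averse traders must sometimes pay a reward, per unit of information, that is exponentially small in the number of traders. In their model a trade is a single probability. We show that the decay disappears if the trader also chooses a stake. For a binary event and any subsidy $\beta$, we give a market in which, for every concave nondecreasing utility, an honest report is myopically optimal and no run of consecutive trades under false names does better. The market maker loses at most $\beta$ with probability one. A myopic trader whose utility is twice differentiable, with positive slope, at her current wealth leaves the forecast exactly at her belief. Her expected utility, in units of money, is $\Omega(\min\{\beta,1/\alpha\})$ times the variance of her posterior, where $\alpha$ bounds her local risk aversion. The mechanism knows neither $\alpha$ nor the number of traders. This rate is optimal up to a constant factor among truthful, sybilproof mechanisms whose rewards ignore later trades and the number of trades. We also show that without stakes the exponential decay persists with just two known utilities, one linear and one with negative curvature.

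## 1 Introduction and Related Work

A market scoring rule [7] pays each trader for the improvement she makes to the current forecast. A myopic risk-neutral trader then moves the forecast to her belief. A risk-averse trader stops short. If her risk attitude is private, an observer cannot tell a weak signal from a cautious trader.

Dimitrov, Sami and Epelman [5] asked whether the market can be redesigned to fix this. They required myopic truthfulness for every risk-averse trader, sybilproofness, and a bounded subsidy. They found a mechanism with these properties, but its rewards are of order $4^{-n}$ in a market with $n$ trades. They then proved that exponential decay is unavoidable in their model, even after a trader's reward is divided by the informativeness of her signal. This leaves open the question behind their work: *Can a market obtain exact beliefs from traders of unknown risk aversion and still pay them in proportion to what they know?*

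We show that it can, for a binary event and myopic traders. Our one change to the form of a trade is that the trader names a stake along with her probability. The resulting mechanism has the three properties above for all risk-averse traders. It withstands any number of consecutive false identities, and its subsidy bound holds with probability one. For traders whose utility is smooth at their current wealth, the reward per unit of posterior variance is bounded below independently of the number of traders and of the information structure (Theorem 1).

Each order wins or loses its stake, and the report affects only the chance of winning. This makes truthfulness easy. The difficulty lies in the other two properties, for three reasons.

- A trader might distort the price at a small stake and restore it at a large one. We prevent this by letting the stake limit how far the market maker's books move.
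- A risk-averse trader might split her stake in order to diversify. We prevent this by correlating the lotteries of nearby orders, and by making a large stake slightly more effective than the sum of its parts.
- Correlated lotteries threaten the market maker with unbounded loss. We correlate them positively at short range and negatively at long range, leaving enough noise that a long attack cannot hedge itself.

Two impossibility results complete the picture. If a trade is a single probability, rewards decay exponentially even when the only utilities are a linear one and one known utility with arbitrarily mild curvature (Theorem 2). So the obstacle in [5] lies in the form of a trade, and not in the presence of extremely cautious traders. Among mechanisms whose rewards ignore later trades and the number of trades, our reward rate is optimal up to a constant factor, and traders with a kinked utility cannot always be given a strict reason to trade (Theorem 3).

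### 1.1 Related Work

Paying a forecaster in the probability of a fixed prize removes the effect of her utility function. We use this device in the form given by Allen [2]; see also Hossain and Okui [8]. It is also the basis of the mechanism in [5].

The closest positive result is the scaled scoring mechanism of Fortnow and Sami [6]. Their traders report a belief and a budget, and are scored against a reference point that need not be the previous report. That mechanism has bounded loss, resists splitting, and avoids exponential decay, but its traders are risk neutral up to a hard budget. We borrow the two-part message and the separation of the books from the last report. Wagering mechanisms [11] also combine a report with an amount at risk, and Chen, Liu and Wang [3] settle them by lottery. These are one-shot mechanisms whose incentive properties concern expected payments.

Other work keeps the standard mechanisms and studies the effect of risk aversion on them. This includes the bias of scoring rules [13] and of market scoring rules [10], price formation with exponential utility [1], and aggregation in the limit of repeated trading [9]. Liu and Saona [12] design scoring rules for one agent with known exponential utility.

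Our proofs use three standard ideas. A trader with smooth utility is almost risk neutral at small stakes, while one with a kink is not [16]. Lotteries can be compared by the order of Rothschild and Stiglitz [15]. A sum can be kept concentrated by ordering each new term opposite to the running total, as in the rearrangement algorithm [14].

## 2 Model, Notation, and Definitions

The market forecasts an event $\omega\in\{0,1\}$. Traders arrive in sequence, see the *history* of earlier orders, and place orders of their own. Each order contains a *report* $r\in[0,1]$, and in our mechanism also a stake. Rewards may be negative and may be randomized. Except in Theorem 2, the reward of an order depends only on that order, the preceding history, $\omega$, and the mechanism's random draws. In particular it does not depend on the number of trades.

A trader has a belief $p=\Pr(\omega=1)$ and a concave nondecreasing utility $V:\mathbb R\to\mathbb R$ with $V(0)=0$. Both are private. As in [5], she is myopic: she maximizes the expected utility of the total reward from her present visit. During that visit she may place a *run*, that is, a finite sequence of consecutive orders under different names.

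A mechanism is *anonymous* if rewards do not depend on names, and it *guarantees liquidity* if it accepts every order. The following properties are those of [5], adapted to orders that may contain more than a report. P2 and P3 are stronger than the originals, which concern two reports and expected subsidy.

**P1: Myopically Strategyproof.** At every history, for every $p$ and $V$, some order with report $p$ is optimal among single orders, and its expected utility is nonnegative. We denote this utility by $U^*(p)$ and call it the trader's *surplus*.

**P2: Sybilproofness.** At every history, for every $p$ and $V$, no run has expected utility greater than $U^*(p)$.

**P3: Bounded Subsidy.** For every sequence of orders and each outcome, the rewards sum to at most $\beta$ with probability one.

To measure the strength of incentives we need three more definitions.

**Regular Utility.** For $\alpha>0$, a utility $V$ is *$\alpha$-regular* if
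$$x-\alpha x^2\le V(x)\le x\qquad\text{for } |x|\le 1/\alpha .$$
By concavity, $V(x)\le x$ then holds everywhere. Every utility that is twice differentiable at $0$ with $V'(0)>0$ is $\alpha$-regular for some $\alpha$, once it is scaled so that $V'(0)=1$. The exponential utility $(1-e^{-\alpha x})/\alpha$ is $\alpha$-regular. The linear utility is $\alpha$-regular for every $\alpha$. We assume no common bound on $\alpha$.

**Informativeness.** Given the history, a Bayesian trader's posterior $p$ is a random variable determined by her signal. Her *informativeness* is its variance $I$, which is the expected reduction in squared forecast error. The measure used in [5] is the expected reduction $J$ in entropy. If $q=\mathbb E\,p$ and entropy is measured in nats, then
$$2I\le J\le \frac{I}{q(1-q)} .$$
The two measures therefore agree up to constants on the hard instances of [5], where beliefs lie in $[0.3,0.7]$.

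**Normalized Surplus.** This is the ratio $\mathbb E\,U^*(p)/I$. For a regular trader it is a lower bound on the normalized expected reward, because $V(x)\le x$.

## 3 Proposed Mechanism

The mechanism publishes a *forecast*. It is the report in the latest order with a positive stake, or $1/2$ if there is no such order.

**Theorem 1.** *For every $\beta>0$, the mechanism of this section is anonymous, guarantees liquidity, and satisfies **P1–P3**. Moreover, there is an absolute constant $c>0$ such that the following hold at every history, for every $\alpha>0$ and every $\alpha$-regular trader.*

*(a) Every optimal run, including the empty run if it is optimal, leaves the forecast equal to her belief $p$.*

*(b) Her surplus satisfies $\mathbb E\,U^*(p)\ge c\,\min\{\beta,1/\alpha\}\,I$.*

*(c) Every single order with report $r$ has expected utility at most*
$$\Big(1-\frac{c\,(r-p)^2}{1+\alpha\beta}\Big)\,U^*(p).$$

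Part (c) ties the reward to the report. Without it, one could obtain large rewards by running an ordinary market beside the mechanism of [5] and tossing a coin to decide which is paid. The incentive to report honestly would then still be exponentially small. We have not tried to optimize constants, and the proof gives $c=10^{-9}$.

### 3.1 Orders and Scores

Fix
$$L=100,\qquad \kappa=\frac1{250},\qquad B=\frac{\beta}{203},\qquad w(s)=s^{3/2},\qquad z(s)=\frac{s+s^{3/2}}2 .$$
Both $w$ and $z$ are increasing bijections of $[0,1]$, and $s/2\le z(s)\le s$.

The market maker keeps two books: a *price* $y\in[0,1]$ and a *ladder* $f:(0,1]\to[0,1]$. Initially $y=1/2$ and $f\equiv1/2$. The price will supply the size of the rewards, and the ladder will make the exact value of the report matter. The quadratic score of the books is
$$\Phi_\omega=-(y-\omega)^2-\int_0^1\big(f(b)-\omega\big)^2\,db .$$

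The market runs as follows.

1. A trader submits an order $(r,s)\in[0,1]^2$, which puts the amount $Bs$ at risk. We call $s$ the *stake*. An order with $s=0$ is void and is ignored from now on.
2. The price moves to the point of $[y-z(s),\,y+z(s)]$ closest to $r$. The ladder is set to $r$ on $(0,w(s)]$ and is unchanged elsewhere.
3. After the last order, $\omega$ is revealed. Let $d_j$ be the increase in $\Phi_\omega$ caused by order $j$. The *tilt* of that order is $t_j=\kappa d_j/s_j$.
4. The market maker draws signs $\sigma_j\in\{-1,+1\}$ with $\mathbb E\,\sigma_j=t_j$, as described in Section 3.2. Order $j$ is paid $Bs_j\sigma_j$.

We have $|d_j|\le 2z(s_j)+w(s_j)\le3s_j$, so $|t_j|\le3\kappa$. Under belief $p$,
$$\mathbb E_{\omega\sim p}\,\Phi_\omega=-(y-p)^2-\int_0^1\big(f(b)-p\big)^2\,db-2p(1-p). \tag{1}$$
A lottery with values $\pm Bs$ and mean $Bm$ has expected utility
$$\frac{V(Bs)+V(-Bs)}2+\lambda(s)\,m,\qquad\text{where}\quad \lambda(s)=\frac{V(Bs)-V(-Bs)}{2s}\ge0 . \tag{2}$$
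We write $U(r,s)$ for the expected utility of the single order $(r,s)$. It is given by (2), with $m$ equal to $\kappa$ times the increase in (1).

### 3.2 Settlement

Let $\tau_j=s_1+\dots+s_{j-1}$. Draw $\theta$ uniformly from $[0,3L)$, and give order $j$ the index $\lfloor(\tau_j+\theta)/L\rfloor$. A *block* is a set of orders with the same index. Since stakes are at most $1$, the blocks have consecutive indices and each has total stake less than $L+1$. Each block other than the first and the last has total stake greater than $L-1$.

One fair coin, independent of $\theta$, selects one of two modes for the whole market. Blocks are then settled in order. When a block is reached, let $N$ be the sum of $s_j\sigma_j$ over the earlier blocks.

- **Noise mode.** All orders in the block receive the same sign. If the block's index is divisible by $3$, or if $N=0$, this sign is a fresh fair coin. Otherwise it is opposite to the sign of $N$.
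- **Score mode.** Let $F$ be the distribution function of $N$ in this mode, given $\theta$, $\omega$ and the orders. Draw $\zeta$ uniformly between $F(N-)$ and $F(N)$. Order $j$ in the block receives $\sigma_j=+1$ if and only if $\zeta\le\frac12+t_j$.

In score mode, $\zeta$ is uniform on $[0,1]$ given $\theta$, and $N$ is almost surely a nondecreasing function of $\zeta$. After $j$ orders $N$ takes at most $j+1$ values, so $F$ is easy to maintain. In both modes $\sigma_j$ does not depend on any later order.

**Lemma 1.** *Fix the orders and $\omega$.*

*(i) $\mathbb E\,\sigma_j=t_j$ for every $j$.*

*(ii) $\sum_j s_j\sigma_j\le203$ with probability one.*

*(iii) If orders $i$ and $j$ belong to a run of total stake $T$, then*
$$\Pr(\sigma_i\ne\sigma_j)\le\tfrac12|t_i-t_j|+T/L .$$

*(iv) If a run has total stake $T\ge8$, and $X$ is the sum of $s_j\sigma_j$ over the run, then $\mathbb E|X-u|\ge6/5$ for every real $u$.*

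*Proof.* (i) In noise mode, reversing all the coins reverses all the signs, so $\sigma_j$ has mean $0$. In score mode it has mean $2t_j$.

(ii) Consider noise mode. Call a block *free* if its index is divisible by $3$. A block of total stake $\ell$ that is not free changes $|N|$ to $\big||N|-\ell\big|$. This is at most $\max\{|N|,L+1\}$. If the block is neither first nor last, it is at most $\max\{|N|-(L-1),\,L+1\}$.

Hence $|N|\le L+1$ just before the first free block. If this bound holds before a free block, then $|N|\le2L+2$ after it. The two blocks that separate it from the next free block bring $|N|$ down to at most $\max\{4,L+1\}=L+1$. By induction, $|N|\le2L+2=202$ throughout.

Now consider score mode, and condition on $\theta$. Call the maximum minus the minimum of a function its *range*. The sum of a nondecreasing function and a nonincreasing function has range at most the larger of their two ranges, because their increments have opposite signs. Here $N$ is a nondecreasing function of $\zeta$. The block's contribution is a nonincreasing function of $\zeta$ with range at most $2L+2$. By induction, the final sum has range at most $2L+2$.

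Its mean is $2\kappa\sum_j d_j$. This is at most $\kappa$, because $\Phi_\omega$ starts at $-1/2$ and is never positive. So the final sum is at most $202+\kappa$.

(iii) Since $|\tau_i-\tau_j|\le T$, the two orders lie in different blocks with probability at most $T/L$. Given any $\theta$ that puts them in the same block, their signs agree in noise mode, and differ with probability $|t_i-t_j|$ in score mode.

(iv) The shortest final segment of the run with total stake at least $8$ has total stake less than $9$. With probability at least $(L-9)/(3L)$, this segment lies in a single free block. Condition on such a $\theta$, on noise mode, and on the coins of the earlier blocks. Then $X$ is a constant plus $\ell\varepsilon$, where $\ell\ge8$ and $\varepsilon$ is a fair sign. The conditional expectation of $|X-u|$ is therefore at least $8$. Thus
$$\mathbb E|X-u|\ge\frac12\cdot\frac{91}{300}\cdot8>\frac65 .\qquad\square$$

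### 3.3 One Honest Order Dominates Every Run

The next lemma is the main step. The stake $s^*$ that it provides does not depend on the trader's belief or utility.

**Lemma 2.** *Fix a history and a run $(r_1,s_1),\dots,(r_k,s_k)$ with positive stakes. There is a stake $s^*$ with $\max_j s_j\le s^*\le\min\{1,\sum_j s_j\}$ such that, for every $p$ and $V$, the expected utility of the run is at most*
$$U(p,s^*)-\kappa\,\lambda(s^*)\,w(s_k)\,(r_k-p)^2 .$$

*Proof.* Let $y_0$ be the price before the run, and $y_j$ the price after its $j$th order. Put
$$T=\sum_j s_j,\qquad a=\max_j s_j,\qquad A=T-a,$$
and define
$$s^*=\max\big\{a,\ z^{-1}(|y_k-y_0|)\big\},\qquad D=T-s^* .$$
Clearly $s^*\le1$. If $T<1$, then $|y_k-y_0|\le\sum_j z(s_j)\le z(T)$. So $s^*\le T$ in every case, and $D\ge0$.

Fix $\omega$. Let $X=\sum_j s_j\sigma_j$ and $m=\mathbb EX$. By Lemma 1(i), $m$ is $\kappa$ times the increase in $\Phi_\omega$ over the run. The run moves the price by at most $z(s^*)$ and changes the ladder only on $(0,w(s^*)]$. Hence $|m|\le3\kappa s^*$. Let $Z$ be the random variable with values $\pm s^*$ and mean $m$.

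We first show that $X$ is riskier than $Z$, in the sense that
$$\mathbb E|X-u|\ge\mathbb E|Z-u|\qquad\text{for all real }u. \tag{3}$$
If $|u|>s^*$, the right side equals $|m-u|$, and (3) is Jensen's inequality. So let $|u|\le s^*$. Then the right side equals $s^*-um/s^*$.

If $T\ge8$, this is at most $1+3\kappa$, and (3) follows from Lemma 1(iv).

Assume from now on that $T<8$, and define
$$H=\frac{T^2-\mathbb EX^2}{T}.$$
Since $|X|\le T$, we have $|X-u|\ge X(X-u)/T$. Therefore
$$\mathbb E|X-u|-\mathbb E|Z-u|\ \ge\ \Big(T-H-\frac{um}T\Big)-\Big(s^*-\frac{um}{s^*}\Big)=D-H+\frac{umD}{s^*T}\ \ge\ (1-3\kappa)D-H .$$
It thus suffices to prove that $H\le0.988\,D$.

The sums below are over ordered pairs. We have
$$T^2-\mathbb EX^2=2\sum_{i\ne j}s_is_j\Pr(\sigma_i\neq\sigma_j),\qquad \sum_{i\ne j}s_is_j\le T^2-a^2\le2AT .$$
Lemma 1(iii) now gives
$$H\le\frac1T\sum_{i\ne j}s_is_j\,|t_i-t_j|+\frac{4AT}{L}. \tag{4}$$

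*Case 1: $D\ge A/2$.* Using $|t_i-t_j|\le6\kappa$ and $T<8$ in (4), we get
$$H\le(12\kappa+32/L)\,A\le(24\kappa+64/L)\,D=0.736\,D .$$

*Case 2: $D<A/2$.* Here $s^*\ne a$, so $z(s^*)=|y_k-y_0|$. Also $T=s^*+D<1+T/2$, so $T<2$. We show that the orders must push the price in nearly the same way, so that their tilts nearly agree.

Let $\eta\in\{-1,+1\}$ be the sign of $y_k-y_0$. Define the unused movement of order $j$, and its total, by
$$v_j=z(s_j)-\eta\,(y_j-y_{j-1})\ge0,\qquad v=\sum_j v_j=\sum_j z(s_j)-z(s^*).$$
Then $2v=D+\sum_j s_j^{3/2}-(s^*)^{3/2}$. We use three elementary bounds, of which the second is convexity:
$$\sum_j s_j^{3/2}\le T\sqrt a,\qquad (s^*)^{3/2}\ge T^{3/2}-\tfrac32\sqrt T\,D,\qquad T^{3/2}-T\sqrt a=\frac{TA}{\sqrt T+\sqrt a}\ge\tfrac12A\sqrt T .$$
Together they give
$$2v+\tfrac12A\sqrt T\ \le\ \big(1+\tfrac32\sqrt T\big)D\ \le\ 4D. \tag{5}$$

Next, let $g=2\eta(\omega-y_0)$, so that $|g|\le2$. The price's contribution to $d_j$ is
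$$(y_j-y_{j-1})(2\omega-y_j-y_{j-1})=g\,\big(z(s_j)-v_j\big)-(y_j-y_{j-1})(y_j+y_{j-1}-2y_0).$$
Every $y_i$ is within $\min\{1,T\}\le\sqrt T$ of $y_0$. So the last product is at most $2s_j\sqrt T$ in absolute value. The ladder's contribution to $d_j$ is at most $s_j^{3/2}\le s_j\sqrt T$ in absolute value. Finally, $|g\,z(s_j)-gs_j/2|\le s_j\sqrt T$. Adding these bounds,
$$\Big|\frac{d_j}{s_j}-\frac g2\Big|\le4\sqrt T+\frac{2v_j}{s_j},\qquad\text{and so}\qquad |t_i-t_j|\le\kappa\Big(8\sqrt T+\frac{2v_i}{s_i}+\frac{2v_j}{s_j}\Big).$$
Substitute this in (4), and use (5) and $T<2$:
$$H\le\kappa\big(16A\sqrt T+4v\big)+\frac{4\sqrt2\,A\sqrt T}{L}\le\Big(128\kappa+\frac{46}{L}\Big)D=0.972\,D .$$
This completes the proof of (3).

The variables $X$ and $Z$ have the same mean and take finitely many values. On a finite set, a concave function equals an affine function minus a nonnegative combination of functions $|x-u|$. Hence (3) implies $\mathbb E\,V(BX)\le\mathbb E\,V(BZ)$.

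Now average over $\omega\sim p$. The run is worth at most (2) with $s=s^*$, and with $m$ equal to $\kappa$ times the increase in (1) over the run.

Compare the books after the run with the books after the single order $(p,s^*)$. That order chooses the price closest to $p$ in an interval that contains $y_k$. It sets the ladder to $p$ on $(0,w(s^*)]$, and the two ladders agree outside this interval. The run leaves the ladder equal to $r_k$ on $(0,w(s_k)]$. So (1) is larger after $(p,s^*)$ by at least $w(s_k)(r_k-p)^2$. The lemma follows from (2). $\square$

### 3.4 Proof of Theorem 1

Anonymity and liquidity are immediate. P3 is Lemma 1(ii), since $203B=\beta$.

The function $s\mapsto U(p,s)$ is continuous on $[0,1]$ and vanishes at $0$. It therefore has a nonnegative maximum. By Lemma 2, no order and no run does better than this maximum. This proves P1 and P2.

Now let $V$ be $\alpha$-regular, and put $K=1+\alpha B$ and $\Delta=|p-y|$. Let $G(s)$ be the increase in (1) caused by the order $(p,s)$. The price and the ladder each contribute a nonnegative amount to $G(s)$. Regularity gives
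$$U(p,s)\le B\kappa\,G(s)\quad\text{for all }s,\qquad U(p,s)\ge B\kappa\,G(s)-\alpha B^2s^2\quad\text{if }Bs\le1/\alpha . \tag{6}$$
Also $\lambda(s)\ge B/2$, because $V(Bs)\ge0$ and $V(-Bs)\le-Bs$.

(a) Since $\lambda>0$, Lemma 2 shows that a nonempty optimal run ends with the report $p$. Suppose the current forecast is $q\ne p$. The ladder equals $q$ on some interval $(0,b_0]$, so $G(s)\ge s^{3/2}(p-q)^2$ for small $s$. By (6), $U(p,s)>0$ for small positive $s$. Thus the empty run is optimal only if $q=p$.

(b) Take $s=\kappa\Delta/(4K)$. Then $Bs\le1/\alpha$ and $z(s)\le\Delta$. Hence
$$G(s)\ge\Delta^2-(\Delta-z(s))^2\ge z(s)\,\Delta\ge s\Delta/2 .$$
By (6) and $\alpha B\le K$,
$$U^*(p)\ge\frac{B\kappa^2\Delta^2}{8K}-\frac{B\kappa^2\Delta^2}{16K}=\frac{B\kappa^2\Delta^2}{16K}. \tag{7}$$
The history determines $y$, so $\mathbb E\,\Delta^2\ge I$. Part (b) follows, since $\kappa^2/16=10^{-6}$ and
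$$\frac BK=\frac{\beta}{203+\alpha\beta}\ge\frac{\min\{\beta,1/\alpha\}}{204}.$$

(c) A void order has utility $0$, so let $s>0$. We have $G(s)\le2s\Delta+w(s)$, and
$$2\kappa s\Delta\le\frac{\kappa^2\Delta^2}{32K}+32Ks^2 .$$
Combining these with (6), (7) and $s^2\le w(s)$ gives
$$U(p,s)\le\tfrac12U^*(p)+33\,KB\,w(s).$$
Put $\delta=\kappa(r-p)^2/(66K)\le1$. Lemma 2 with $k=1$ has $s^*=s$, and so
$$U(r,s)\le U(p,s)-\tfrac12\kappa B\,w(s)(r-p)^2\le U(p,s)-\delta\big(U(p,s)-\tfrac12U^*(p)\big)\le\big(1-\tfrac\delta2\big)U^*(p).$$
Finally, $\delta/2=(r-p)^2/(33000K)$ and $K\le1+\alpha\beta$. $\square$

## 4 Impossibility Results

We first show that the stake cannot be dropped. For this result we return to the model of [5]. An order is just a report, and its random reward $\rho(r,\mu,n,\omega)$ may depend on the history $\mu$ and on the total number $n$ of trades. We assume that all the expectations below are finite.

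**Theorem 2.** *Let $V$ be a regular utility. Suppose that a mechanism of this form satisfies the following conditions.*

1. *For all $n$, $\mu$ and $p$, reporting $p$ is optimal and has nonnegative expected utility, both for the linear utility and for $V$.*
2. *For a risk-neutral trader, one honest report in a market with $n$ trades is at least as good as any two consecutive reports, from the same history, in a market with $n+1$ trades.*
3. *The expected subsidy is at most $\beta$.*

*Then for every $n$ there is an information structure with $n$ traders in which, under honest reporting, some trader has informativeness $1/16$ and an expected reward $R_n\ge0$ satisfying*
$$R_n-V(R_n)\le2\beta\Big/\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$
*In particular, if $V''(0)<0$, then $R_n=O(n^{1/4}2^{-n/2})$, with a constant depending on $V$ and $\beta$.*

The proof has two steps. Repeated splitting, as in [5], shows that some uninformed trader earns very little. Truthfulness for two different utilities then forces an informed trader in the same position to earn very little too.

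*Proof.* Let $a_{n,i}\ge0$ be the expected reward of the $i$th of $n$ trades, when the first $i$ reports are all $1/2$ and $\omega$ is a fair coin. Condition 2 gives $a_{n,i}\ge a_{n+1,i}+a_{n+1,i+1}$. By induction on $n$ and condition 3,
$$\beta\ge a_{1,1}\ge\sum_{i=1}^n\binom{n-1}{i-1}a_{n,i}.$$
Fix $i=1+\lfloor(n-1)/2\rfloor$, so that $a_{n,i}\le\beta/\binom{n-1}{i-1}$. Let $\mu$ consist of $i-1$ reports of $1/2$.

At this history, let $M(p)$ and $W(p)$ be the expected reward and the expected $V$-utility of an honest trader with belief $p$. The function $\psi(x)=x-V(x)$ is convex and nonnegative. Put $\gamma_\omega(p)=\mathbb E\,\psi(\rho(p,\mu,n,\omega))\ge0$, and
$$\Gamma(p)=M(p)-W(p)=p\,\gamma_1(p)+(1-p)\,\gamma_0(p).$$

By condition 1, each of $M$ and $W$ is a maximum of affine functions of $p$, attained at the honest report. Both are therefore convex and locally Lipschitz on $(0,1)$. Wherever they are differentiable, their slopes are those of the maximizing affine functions. Hence $\Gamma'=\gamma_1-\gamma_0$ almost everywhere, and so
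$$-\frac{\Gamma(p)}{1-p}\le\Gamma'(p)\le\frac{\Gamma(p)}{p}$$
almost everywhere. It follows that $\Gamma(p)/p$ is nonincreasing and $\Gamma(p)/(1-p)$ is nondecreasing. Since $W(1/2)\ge0$,
$$\max\{\Gamma(\tfrac14),\Gamma(\tfrac34)\}\le\tfrac32\,\Gamma(\tfrac12)\le\tfrac32\,M(\tfrac12)=\tfrac32\,a_{n,i}.$$

Let the prior be $1/2$. Give trader $i$ a signal that makes her posterior $1/4$ or $3/4$ with equal probability, and give the others uninformative signals. Her informativeness is $1/16$. By Jensen's inequality,
$$\psi(R_n)\le\tfrac12\big(\Gamma(\tfrac14)+\Gamma(\tfrac34)\big)\le2a_{n,i}.$$
This is the stated bound.

If $V''(0)<0$, then $\psi$ is increasing on $[0,\infty)$ and $\psi(x)\sim|V''(0)|x^2/2$ near $0$. The binomial coefficient is of order $2^n/\sqrt n$, which gives the last claim. $\square$

Our final result applies to any set of orders. It concerns the model of Section 2, where rewards ignore later trades and the number of trades. It shows that the rate in Theorem 1(b) is optimal up to a constant, and that some smoothness assumption is needed for strict incentives.

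**Theorem 3.** *Consider any mechanism in the model of Section 2 that satisfies **P1–P3**.*

*(a) For every $\alpha>0$, there are a history and an $\alpha$-regular trader whose normalized surplus is at most $4\min\{\beta,1/\alpha\}$.*

*(b) There is a history, produced by an honest trader with belief $1/2$, after which a trader with belief $p\in(0,1)$ has no order of positive expected utility whenever*
$$V'(0-)\,\min\{p,1-p\}\ \ge\ V'(0+)\,\max\{p,1-p\}.$$
*If $V'(0-)>V'(0+)$, this covers an interval of beliefs around $1/2$.*

*Proof.* Let a risk-neutral trader with belief $1/2$ place an optimal honest order at the empty history. Let $X$ be the reward of any order placed next. The first trader could have placed that order too, so P2 gives $\mathbb E_{1/2}X\le0$. The likelihood ratio of belief $p$ to belief $1/2$ takes the values $2p$ and $2(1-p)$.

For (b), concavity gives $V(x)\le V'(0+)\,x^+-V'(0-)\,x^-$. Therefore
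$$\mathbb E_pV(X)\le2V'(0+)\max\{p,1-p\}\,\mathbb E_{1/2}X^+-2V'(0-)\min\{p,1-p\}\,\mathbb E_{1/2}X^- .$$
By hypothesis, the right side is at most $2V'(0+)\max\{p,1-p\}\,\mathbb E_{1/2}X\le0$.

For (a), take $V(x)=(1-e^{-\alpha x})/\alpha$. Changing measure to belief $1/2$ and applying Jensen's inequality,
$$\mathbb E_p\,e^{-\alpha X}\ge2\sqrt{p(1-p)}\;e^{-\alpha\mathbb E_{1/2}X}\ge2\sqrt{p(1-p)} .$$
A trader whose posterior is $1/4$ or $3/4$ with equal probability thus has surplus at most $(1-\sqrt3/2)/\alpha$. Her informativeness is $1/16$, so her normalized surplus is less than $3/\alpha$.

On the other hand, consider a first trader who has prior $1/2$ and learns $\omega$. Her informativeness is $1/4$, and by P3 her surplus is at most $\beta$. One of these two examples gives the bound. $\square$

## 5 Conclusion

For a binary event and myopic traders, unknown risk aversion need not make rewards vanish as the market grows. When traders choose their stakes, one mechanism is truthful and sybilproof for every concave nondecreasing utility and has a fixed worst-case subsidy. It obtains the exact belief of every regular trader and pays her at the best possible rate, up to a constant, among mechanisms that ignore later trades and their number. Without stakes, two risk types already force exponential decay.

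Three limitations remain. First, like [5], we consider only consecutive false identities. A small stake changes the published forecast cheaply, so a trader who returns after others have reacted may profit from bluffing, as she can in ordinary markets [4]. Second, Case 2 of Lemma 2 uses the fact that the price moves along a line, and we do not know whether the same reward rate is attainable with more than two outcomes. Third, our constants are far too small for practical use, and the best constants are open.
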